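# Optimal Lossless Diffusion Sampling via Certified Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative diffusions reproduce the output law of a $K$-step sampler in fewer sequential rounds, but they still evaluate the target model at least $K$ times. We determine how many evaluations lossless sampling needs in total. Suppose that each target step is within $\epsilon$ standard deviations of an affine drafter, and let $D=K\epsilon^2$. For a uniform noise schedule in dimension $d$, the answer is of order $\min\{K,\,D+\sqrt{dD}\}$, up to a squared logarithm on the term $D$. If a total variation error $\eta$ is allowed, $d$ is replaced by $\min\{d,\log(1/\eta)\}$. The target model is otherwise an arbitrary measurable function, and the sampler uses no parallelism. The same bounds hold for the exact simulation of stochastic differential equations with additive noise and bounded measurable drift. The sampler comes from a Harnack inequality whose proof uses only nonnegative linear combinations and can therefore be run as an algorithm.

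## 1 Introduction

A diffusion sampler is a Markov chain with Gaussian steps, each of which calls a large network. Speculative diffusions [5, 9, 13] draft several steps cheaply and check them in parallel, leaving the output law unchanged. Soen et al. [16] recently showed how to sample the Gaussian residuals of this scheme directly. This allowed them to import block verification [17], which accepts longer drafts.

These methods reduce latency at the price of more hardware and memory. Every step that reaches the output has been checked by the target model, so the total work never falls below that of plain sampling. Yet the user wants only the final state. How many evaluations are really needed to produce it with exactly the right law?

Skipping an evaluation appears to be impossible. Accepting a draft step unseen with probability $\alpha>0$ requires the residual $q-\alpha p$ to be nonnegative, and this always fails for two Gaussians with equal covariance and different means. We show that the residual becomes nonnegative, up to a tiny removable slack, once it is propagated through the rest of the target chain. Moreover, the propagated residual can be sampled with few evaluations, although the rest of the chain is unknown.

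Our contributions are as follows:

- *The cost of losslessness*: We give matching upper and lower bounds, up to a squared logarithm, jointly in the dimension, the mismatch, the number of steps and the accuracy (Theorem 1).
- *No parallel verification*: For $D\ge d$, the total number of evaluations is within a squared logarithm of the worst-case number of parallel *rounds* of block verification (Section 3.1).
- *Optimal exact simulation*: We obtain the optimal dimension dependence, $\sqrt d$, for the exact simulation of diffusions with bounded measurable drift (Theorem 3).
- *Certified residuals*: We prove a dimension-free Harnack inequality for rough drifts in a form that is itself a sampler (Proposition 4).

**Notation.** We write $\varphi_t$ for the density of $\mathcal N(0,t\,\mathrm{Id})$ and $P_t$ for convolution with $\varphi_t$. The standard normal c.d.f. is $\Phi$, and $\mathbf 1_x$ is the point mass at $x$. Random variables are in sans serif. Constants in $O(\cdot)$ and $\lesssim$ are absolute.

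**Table 1.** Expected total evaluations, with $\ell=\log(e+\min\{d,D\})$. The last two rows omit additive constants and the cap at $K$.

| Approach | Output law | Evaluations | Lower bound for any sampler |
|---|---|---|---|
| Block verification [16] | exact | at least $K$ | |
| Certified residuals | exact | $O(D\ell^2+\sqrt{dD})$ | $\Omega(D+\sqrt{dD})$ |
| Certified residuals | error $\eta\ge e^{-d}$ | $O(D\ell^2+\sqrt{D\log(1/\eta)})$ | $\Omega(D+\sqrt{D\log(1/\eta)})$ |

## 2 Speculative Diffusions

**Drafter and Target Models.** The target chain is $\mathsf Y_{k+1}\sim\mathcal N(m^q_k(\mathsf Y_k),\sigma_k^2\mathrm{Id})$ for $0\le k<K$. The maps $m_k^q$ are only assumed to be measurable. They need not be smooth or come from a score.

The drafter has the same variances and means $m^p_k(y)=a_ky+c_k$, with known $a_k>0$ and $c_k\in\mathbb R^d$. The Frozen and Free Drafters of [16] have this form once their score is fixed. We assume known bounds on the denoising difference:
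$$\Delta_k(y)=\frac{m_k^p(y)-m_k^q(y)}{\sigma_k},\qquad \|\Delta_k(y)\|\le\epsilon_k\quad\text{for all }y .$$
For example, suppose that $m^q_k(y)=a_ky+a_k'\hat x_k(y)$, where the denoiser $\hat x_k$ is clipped to a ball of radius $R$. Then one can take $c_k=0$ and $\epsilon_k=|a'_k|R/\sigma_k$.

**Normal Form.** Put $\bar a_k=a_0\cdots a_{k-1}$. The variables $\mathsf Y_k/\bar a_k-\sum_{j<k}c_j/\bar a_{j+1}$ have increments $\tilde\sigma_k(\mathsf Z_k-\Delta_k)$, where $\tilde\sigma_k=\sigma_k/\bar a_{k+1}$ and the $\mathsf Z_k$ are independent standard Gaussians.

We call the schedule *uniform* if $\tilde\sigma_k$ and $\epsilon_k=\epsilon$ are constant. After drawing $\mathsf Y_0$, translating and rescaling, the chain is then
$$\mathsf X_0=0,\qquad \mathsf X_{k+1}=\mathsf X_k+\delta\,b_k(\mathsf X_k)+\sqrt\delta\,\mathsf Z_k,\qquad \|b_k(x)\|\le1, \tag{1}$$
with $\delta=\epsilon^2$. Its time horizon is $D=K\delta$. We write $\pi$ for the law of $\mathsf X_K$.

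**Query Complexity.** A sampler is a randomized algorithm that adaptively queries values $b_k(x)$ and halts almost surely. One query is one evaluation of the target model. All other computation is free.

Let $\mathcal Q(d,K,D,\eta)$ be the infimum of the worst-case expected number of queries, over samplers whose output is within total variation $\eta$ of $\pi$ for every $b$. Lossless sampling is the case $\eta=0$.

## 3 Lossless Sampling without Parallel Verification

We first state the results. We then introduce certified residuals and turn them into an exact sampler. Proofs are in the appendices.

### 3.1 The Optimal Number of Evaluations

**Theorem 1.** *Let $d,K\ge1$, $D>0$ and $0\le\eta\le e^{-5}$. Put $s=\min\{d,\log(1/\eta)\}$ and $\ell=\log(e+\min\{d,D\})$. Then*
$$\min\{K,\;D+\sqrt{sD}\}\;\lesssim\;1+\mathcal Q(d,K,D,\eta)\;\lesssim\;\min\{K,\;1+D\ell^2+\sqrt{sD}\}.$$

For lossless sampling, the two sides agree up to constants when $d\ge D\ell^4$, and also when $d$ is bounded. For large $K$ there are two regimes. If $D\ge d$, exactness costs no more than constant accuracy, up to the factor $\ell^2$. If $1\le D\ll d$, it costs more by a factor of about $\sqrt{d/D}$, whatever the algorithm.

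To compare with block verification, let $\Delta_k$ be one fixed vector of norm $\epsilon\le1$. The draft and target laws of $j$ steps then have overlap at most $e^{-j\epsilon^2/8}$. A lossless verifier that keeps a prefix of one draft therefore advances at most $\sum_{j\ge0}e^{-j\epsilon^2/8}\le9/\epsilon^2$ steps per round on average. So with this drafter it needs at least $D/9$ rounds in expectation. For $D\ge d$, Theorem 1 uses $O(D\ell^2)$ evaluations in all.

**Corollary 2.** *Consider a general schedule whose steps split into $M$ consecutive blocks, on each of which $\tilde\sigma_k$ and $\epsilon_k$ vary by a factor of at most $2$. Put $D=\sum_k\epsilon_k^2$. Then $\mathsf Y_K$ can be sampled exactly with $O(M+\sqrt{dDM}+D\log^2(e+d))$ expected evaluations.*

The result also holds without discretization.

**Theorem 3.** *Let $\mathrm d\mathsf X_t=b(t,\mathsf X_t)\,\mathrm dt+\mathrm d\mathsf W_t$ on $[0,T]$, with $b$ Borel and $\|b\|\le B$. Put $D=B^2T$. The bounds of Theorem 1, with $K=\infty$, hold for sampling $\mathsf X_T$ from point evaluations of $b$. This includes the exact case $\eta=0$.*

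### 3.2 Certified Residuals

Fix an outcome space $E\supseteq\mathbb R^d$. Fix also a vector space $\mathcal F$ of bounded measurable functions on $E$ that contains the constants. A *functional* is a linear map $\Lambda:\mathcal F\to\mathbb R$. It may depend on $b$, but its *mass* $\Lambda(1)$ may not. We regard measures and densities as functionals.

**Definition.** We write $\Lambda_1\preceq\Lambda_2$ *at cost $c$* if $(\Lambda_2-\Lambda_1)(1)\ge0$ and an algorithm making at most $c$ expected queries returns $\mathsf Y\in E$ with
$$(\Lambda_2-\Lambda_1)(f)=(\Lambda_2-\Lambda_1)(1)\;\mathbb Ef(\mathsf Y)\qquad\text{for all }f\in\mathcal F .$$
We then call the inequality *certified*.

Three rules follow from the definition.

1. A nonnegative measure that does not depend on $b$ is $\succeq0$ at cost $0$.
2. Certified inequalities can be added or integrated with known nonnegative weights. Pick one term with probability proportional to its weight times its mass, and run only its algorithm. The cost is the corresponding average of the costs.
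3. The relation is transitive, since $\Lambda_3-\Lambda_1=(\Lambda_3-\Lambda_2)+(\Lambda_2-\Lambda_1)$.

A chain of inequalities thus costs no more than its most expensive link, however long the chain is.

**Proposition 4.** *There is an absolute constant $A$ with the following property. Let $S\ge1$, and let $\nu$ be a known finite measure on $E$ such that*
$$\varphi_t(\cdot-x)\preceq e^{S\sqrt{D/t}}\,\nu\quad\text{at cost }0,\qquad\text{for all }x\in\mathbb R^d,\ 0<t\le D. \tag{2}$$
*Put $L=\log(e+D)$ and $G_0=A(\sqrt{S/D}+L^2)$. Then*
$$e^{-4G_0D}\varphi_D\preceq\pi+\nu\qquad\text{at cost }3+16G_0D .$$

We call $\nu$ the *slack*. The proof shows that the law of the final state, with the slack added, is log-Lipschitz in the current state. The constant is of order $G_0$ away from the final time. A draft step can therefore be accepted unseen with probability about $1-O(G_0\delta)$.

The log-Lipschitz bound is self-improving. If it holds with constant $G$ at later times, then the chain is comparable with the heat flow. The log-convexity of the heat flow then returns the bound with a constant of order $\sqrt{S/D}+\sqrt G\,(L+\log G)$, which is smaller than $G$.

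Apart from those involving $\nu$, the residuals in this argument are built from Gaussians with a common covariance and collinear means. As in [16, Proposition 1], sampling them is a one-dimensional problem.

### 3.3 Removing the Slack

For approximate sampling, $\nu$ can be a small failure mass. For exact sampling it must be cancelled, and this is where the dimension enters. Define
$$\mathcal B=\{y:\|y\|^2\le24D(d+D)\},\qquad \beta=\frac1{8(1+d+D)},\qquad \Psi(y)=3^{-d/2}e^{-D/2}e^{\|y\|^2/(6D)} .$$
Let $S$ be a large constant times $d+DL^2$.

Appendix B constructs two routines. **Bulk** applies Proposition 4 and returns a point whose law on $\mathcal B$ is $\pi/(1+e^{-S})$. **Tail** runs a tilted chain that may be killed, and its surviving output has the sub-probability law $\Psi\pi$.

> **Algorithm 1 (Lossless sampling).** Repeat until a point is returned:
> 1. Choose Bulk or Tail with probabilities proportional to $1+e^{-S}$ and $\beta$.
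> 2. If Bulk was chosen, run it. Return its output $\mathsf Y$ if $\mathsf Y\in\mathcal B$.
> 3. If Tail was chosen, run it. If it survives with output $\mathsf Y\notin\mathcal B$, return $\mathsf Y$ with probability $1/(\beta\Psi(\mathsf Y))$.

**Proposition 5.** *Algorithm 1 returns an exact sample of $\pi$ using $O(1+\sqrt{dD}+DL^2)$ expected queries.*

## 4 Related Work

**Accelerating Diffusions.** Chen, Chewi, Daskalakis and Rakhlin [7] obtain high-accuracy samplers by rejection sampling with score queries. Chen et al. [6] reach $\tilde O(\sqrt d)$ queries for sufficiently accurate scores. These works approximate the data distribution using the structure of true scores, whereas we reproduce the law of a given network exactly.

The parametrix corrector of [6] is the closest work in the approximate case. It needs only a bounded drift difference and spends polylogarithmically many queries on each window of constant divergence. Such a window-by-window scheme multiplies $D$ by a factor that grows with $\log(1/\eta)$. In Theorem 1 the accuracy enters only through the additive term $\sqrt{sD}$, which stays bounded as $\eta\to0$.

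**Speculative Decoding for Diffusions.** Speculative decoding [13] was adapted to diffusions in [9, 12]. Anari et al. [1] verify whole sequences and obtain $\tilde O(\sqrt d)$ parallel rounds. Soen et al. [16] add block verification, and Bullo et al. [5] use draft trees. These methods reduce rounds rather than total evaluations. Our starting point was the weighted Gaussian residual of [16].

**Exact Simulation.** Beskos and Roberts [2] simulate exactly under a gradient structure on the drift, and Chen, Chewi, Rakhlin and Zhang [8] develop path-space rejection in high dimension. Blanchet and Zhang [4] remove the gradient structure, with infinite expected running time.

The closest work in the exact case is by Blanchet, Jin and Liu [3]. They achieve finite expected cost for uniformly elliptic diffusions with bounded, continuously differentiable coefficients. They allow state-dependent noise, which we do not. As noted in [6], the dimension dependence of their cost is unspecified. For additive noise, Theorem 3 removes the smoothness assumption and determines that dependence.

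**Techniques.** Duhamel expansions underlie unbiased simulation with signed weights [11]. Sampling from an identity with nonnegative terms is familiar from Bernoulli factories [15]. For zero drift, the log-Lipschitz bound behind Proposition 4 is Hamilton's gradient estimate [10]. The dyadic passage from second to first differences is Marchaud's argument [14]. Tail uses standard exponential tilting and thinning.

## 5 Discussion

Under a bound on the denoising difference, lossless sampling need not look at every step, and its optimal cost is $D+\sqrt{dD}$ up to a squared logarithm. Some such bound is necessary, because the lower bound in Theorem 1 is of order $K$ once $D\ge K$.

This is a result about query complexity, and we have run no experiments. The constants are large, and for current image models the worst-case value of $D$ may exceed $K$. The drafter must be affine with the same covariance as the target, and only the final state is returned. We do not know whether the factor $\ell^2$ can be removed.

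## Appendix A. Certified Residuals Proof

We prove Proposition 4. Index the chain by the number $n$ of remaining steps, and define the functionals
$$H_n(x)(f)=\mathbb E[f(\mathsf X_K)\mid \mathsf X_{K-n}=x]+\nu(f),\qquad U_n=P_\delta H_{n-1}.$$
All of them have mass $1+\nu(1)$, and $H_n(x)=U_n(x+\delta b_{K-n}(x))$. Thus $H_n$ takes the next step from the target, while $U_n$ takes it from the drafter.

Put
$$G(\tau)=G_0(D/\tau)^{3/4},\qquad \kappa_n=\delta G(n\delta),\qquad C_1=3,\qquad C_{n+1}=C_n+4\kappa_n .$$
Since $G$ is decreasing,
$$\sum_{j\le n}\kappa_j\le\int_0^{n\delta}G=4n\delta\,G(n\delta). \tag{3}$$

We prove the following by induction on $n$, for all $x$ and all $\|z\|\le\delta$:

- $(\mathrm I_n)$ $\;0\preceq U_n(x)$ at cost $C_n-3$.
- $(\mathrm{II}_n)$ $\;U_n(x+z)\preceq e^{\kappa_n/2}U_n(x)$ at cost $C_n$.
- $(\mathrm{III}_n)$ $\;e^{-\kappa_n}U_n(x)\preceq H_n(x)\preceq e^{\kappa_n}U_n(x)$ at cost $C_{n+1}$.

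These imply the proposition. Indeed, chaining the lower bounds in $(\mathrm{III}_K),\dots,(\mathrm{III}_1)$ and using (3) gives
$$\pi+\nu=H_K(0)\succeq e^{-4G_0D}P_DH_0(0)\succeq e^{-4G_0D}\varphi_D$$
at cost $C_{K+1}\le3+16G_0D$.

The claim $(\mathrm I_1)$ holds because $U_1$ does not depend on $b$.

### A.1 From $(\mathrm I_n)$ and $(\mathrm{II}_n)$ to $(\mathrm{III}_n)$ and $(\mathrm I_{n+1})$

This is the only place where a query is made. Write $\kappa=\kappa_n$ and $x'=x+\delta b_{K-n}(x)$. Then
$$\begin{aligned}
e^{\kappa}U_n(x)-H_n(x)&=(e^\kappa-e^{\kappa/2})\,U_n(x)+\big[e^{\kappa/2}U_n(x)-U_n(x')\big],\\
H_n(x)-e^{-\kappa}U_n(x)&=(e^{-\kappa/2}-e^{-\kappa})\,U_n(x)+e^{-\kappa/2}\big[e^{\kappa/2}U_n(x')-U_n(x)\big].
\end{aligned}$$
The mass of each bracket is known before the query. To sample a bracket, query $b_{K-n}(x)$ and apply $(\mathrm{II}_n)$, at total cost $C_n+1$.

If $\kappa\ge1$, both lines cost at most $C_n+1\le C_{n+1}-3$. This gives $(\mathrm{III}_n)$. It also gives $(\mathrm I_{n+1})$, since
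$$U_{n+1}=P_\delta\big[e^{-\kappa}U_n+(H_n-e^{-\kappa}U_n)\big]. \tag{4}$$

If $\kappa<1$, the first term in each line carries a fraction at least $1/(1+e^{\kappa/2})\ge1/3$ of the mass. Each line therefore costs at most $\frac13(C_n-3)+\frac23(C_n+1)\le C_n$, which gives $(\mathrm{III}_n)$. By (4), $U_{n+1}$ costs at most
$$e^{-\kappa}(C_n-3)+(1-e^{-\kappa})C_n\le C_n-3+3\kappa\le C_{n+1}-3 .$$

### A.2 Comparison with the heat flow

It remains to prove $(\mathrm{II}_n)$, assuming $(\mathrm I_j)$ for $j\le n$ and $(\mathrm{III}_j)$ for $j<n$. Every inequality below is a nonnegative combination of these hypotheses and of inequalities of cost $0$. Each therefore has cost at most $C_n$. In particular, $H_j\succeq0$ for all $j<n$.

Write $\tau=n\delta$, $G=G(\tau)$, $G'=G/200$ and $S_\tau=S\sqrt{D/\tau}\ge1$. By the definition of $G_0$,
$$G\ge AL^2,\qquad S_\tau/\tau\le(G/A)^2. \tag{5}$$
For large $A$, these imply $G'\ge2$ and $G'^{-2}\le\tau/2$.

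For $1\le m\le n$, let $F_m=P_{m\delta}H_{n-m}$. Chaining $(\mathrm{III}_{n-1}),\dots,(\mathrm{III}_{n-m+1})$ gives
$$e^{-\lambda_m}F_m\preceq U_n\preceq e^{\lambda_m}F_m,\qquad \lambda_m=\sum_{j=n-m+1}^{n-1}\kappa_j. \tag{6}$$
By (3), $\lambda_n\le4G\tau$. If $(m-1)\delta\le\tau/2$, then every $\kappa_j$ in the sum is at most $2G\delta$, so $\lambda_m\le2G(m-1)\delta$.

By (2), for any $x$ and $x'$,
$$F_n(x')=\varphi_\tau(\cdot-x')+\nu\preceq e^{2S_\tau}\nu\preceq e^{2S_\tau}F_n(x).$$
Combined with (6), this gives the global bound
$$U_n(x')\preceq e^{S'}U_n(x),\qquad S'=2S_\tau+8G\tau. \tag{7}$$

### A.3 Large distances

Say that *rate $\gamma$ holds at distance $r$* if $U_n(x+z)\preceq e^{\gamma r}U_n(x)$ for all $x$ and all $\|z\|\le r$.

**Lemma 6.** *If rate $\gamma$ holds at distance $2r$, then rate $\gamma+5\sqrt G+r/\tau$ holds at distance $r$.*

*Proof.* Let $\theta_*=\min\{r/\sqrt G,\tau/2\}$, $m=\lceil\theta_*/\delta\rceil$ and $\theta=m\delta$. Then $\theta\ge\theta_*$ and $\lambda_m\le2G\theta_*$.

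We have $\varphi_\theta(w)\varphi_\theta(w-2z)=e^{-\|z\|^2/\theta}\varphi_\theta(w-z)^2$. For $\|z\|\le r$, the AM–GM inequality therefore gives
$$\varphi_\theta(w-z)\le\tfrac12e^{r^2/(2\theta)}\big[e^{\gamma r}\varphi_\theta(w)+e^{-\gamma r}\varphi_\theta(w-2z)\big].$$
Integrate this against $H_{n-m}(x+w)\succeq0$ and apply (6) on both sides:
$$\begin{aligned}
U_n(x+z)&\preceq\tfrac12e^{2\lambda_m+r^2/(2\theta)}\big[e^{\gamma r}U_n(x)+e^{-\gamma r}U_n(x+2z)\big]\\
&\preceq e^{2\lambda_m+r^2/(2\theta)+\gamma r}\,U_n(x).
\end{aligned}$$
The last step is the hypothesis. Finally, $2\lambda_m+r^2/(2\theta)\le5r\sqrt G+r^2/\tau$. ∎

**Lemma 7.** *If $A$ is large enough, rate $G'$ holds at every distance $r\ge G'^{-2}$.*

*Proof.* Let $J\ge0$ be the least integer with $2^Jr\ge\sqrt{S'\tau}$. By (7), rate $\sqrt{S'/\tau}$ holds at distance $2^Jr$.

Apply Lemma 6 a total of $J$ times. The terms $2^jr/\tau$ with $j<J$ sum to at most $2\sqrt{S'/\tau}$. Hence rate $3\sqrt{S'/\tau}+5J\sqrt G$ holds at distance $r$.

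By (5), $S'/\tau\le2(G/A)^2+8G\le G^2$. It follows that $\sqrt{S'\tau}\le GD$, and so
$$J\le1+\log_2\big(G^3(1+D)\big)\le3L+5\log G .$$
Using $L\le\sqrt{G/A}$, the rate is at most
$$G\left(\frac5A+\frac9{\sqrt G}+\frac{15}{\sqrt A}+\frac{25\log G}{\sqrt G}\right).$$
Since $G\ge A$, this is at most $G/200$ for a large absolute constant $A$. ∎

### A.4 Small distances

If $\delta\ge G'^{-2}$, Lemma 7 with $r=\delta$ proves $(\mathrm{II}_n)$. So assume that $\delta<G'^{-2}$.

Let $m=\lfloor G'^{-2}/\delta\rfloor$ and $\theta=m\delta$, so that $\frac12G'^{-2}\le\theta\le G'^{-2}\le\tau/2$. For large $A$ we also have $2G\theta\le1$. With $\psi_j=H_j-U_j$, telescoping gives
$$U_n=P_\theta H_{n-m}+\sum_{j=1}^{m-1}P_{j\delta}\psi_{n-j}. \tag{8}$$
For these indices, $\kappa_{n-j}\le2G\delta\le1$. Thus $(\mathrm{III}_{n-j})$ and $(\mathrm I_{n-j})$ yield
$$\pm\psi_{n-j}\preceq4G\delta\,U_{n-j}. \tag{9}$$

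Next we bound the difference of two Gaussian kernels. Write $z=\|z\|u$ with $u$ a unit vector and $\|z\|\le\delta$. For $t\ge\delta$, put $a=\|z\|/\sqrt t\le1/2$ and $\xi=\langle w,u\rangle/\sqrt t$. The mean value theorem gives
$$|e^{a\xi-a^2/2}-1|\le a\big(|\xi|+\tfrac12\big)e^{|\xi|/2}\le a\,e^{|\xi|}.$$
Consequently,
$$|\varphi_t(w-z)-\varphi_t(w)|\le\frac{2\|z\|}{\sqrt t}\sum_\pm\varphi_t(w\mp\sqrt t\,u). \tag{10}$$

Subtract (8) at $x$ from (8) at $x+z$. Split each kernel difference into its positive and negative parts, and apply (9) and (10). Since $P_{j\delta}U_{n-j}=F_{j+1}$, we obtain
$$U_n(x+z)-U_n(x)\preceq\frac{2\delta}{\sqrt\theta}\sum_\pm F_m(x\pm\sqrt\theta\,u)+\sum_{j=1}^{m-1}\frac{8G\delta^2}{\sqrt{j\delta}}\sum_\pm F_{j+1}(x\pm\sqrt{j\delta}\,u).$$

Each term $F_i(\cdot)$ on the right is $\preceq e^2U_n(x)$. One factor $e$ comes from (6), as $\lambda_i\le2G\theta\le1$. The other comes from Lemma 7 at distance $1/G'\ge\sqrt\theta$.

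Since $\sum_{j<m}\delta/\sqrt{j\delta}\le2\sqrt\theta\le2/G'$, we conclude that for large $A$,
$$U_n(x+z)-U_n(x)\preceq2e^2\delta\,(3G'+3200)\,U_n(x)\preceq\tfrac12G\delta\,U_n(x).$$
As $1+\kappa_n/2\le e^{\kappa_n/2}$, this proves $(\mathrm{II}_n)$ and completes the induction. ∎

## Appendix B. Exact Sampling

We prove Proposition 5.

**Bulk.** Let $E=\mathbb R^d$, and let $\mathcal F$ consist of the bounded measurable functions that are constant outside $\mathcal B$. Fix a point $\dagger\notin\mathcal B$ and set
$$\nu=e^{-S}\big[(2\pi D)^{-d/2}\,\mathrm{Leb}|_{\mathcal B}+\mathbf 1_\dagger\big],$$
where $\pi$ in the factor $2\pi$ is the usual constant.

If $S\ge d$, then $e^{S\sqrt{D/t}-S}\ge(D/t)^{d/2}\ge1$, because $\sqrt x-1\ge\frac12\log x$. Hence $e^{S\sqrt{D/t}}\nu$ dominates $\varphi_t(\cdot-x)$ on $\mathcal B$ and has mass at least $1$ at $\dagger$. This proves (2).

Since $4G_0D\le S/2+8A^2D+4ADL^2$, taking $S$ to be a large constant times $d+DL^2$ ensures that
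$$S\ge4G_0D+12(d+D).$$
By the choice of $\mathcal B$, we then have $e^{-4G_0D}\varphi_D\ge\nu|_{\mathcal B}$ as measures. Adding this inequality to Proposition 4 gives $\pi+e^{-S}\mathbf 1_\dagger\succeq0$ at cost
$$N_0=3+16G_0D=O(1+\sqrt{dD}+DL^2).$$
Bulk is the algorithm that certifies this inequality.

**Tail.** Draw $\mathsf v\sim\mathcal N(0,\mathrm{Id}/D)$, and put $\lambda=(1+\|\mathsf v\|^2)/2\ge\|\mathsf v\|$. Consider the chain (1) with drift $b_k+\mathsf v$. Kill it at step $k$ with probability $1-e^{-\delta(\lambda-\langle\mathsf v,b_k\rangle)}$, where $b_k$ is evaluated at the current state.

We have the identity
$$\varphi_\delta(w-\delta b-\delta v)\,e^{\delta\langle v,b\rangle}=\varphi_\delta(w-\delta b)\,e^{\langle v,w\rangle-\delta\|v\|^2/2}.$$
Given $\mathsf v$, the surviving endpoint therefore has law $e^{\langle\mathsf v,y\rangle-D\|\mathsf v\|^2-D/2}\,\pi(\mathrm dy)$. Averaging over $\mathsf v$ gives $\Psi\pi$.

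Each killing probability is at most $1-e^{-2\lambda\delta}$. Mark the steps independently with this probability. At a marked step, query $b_k$, kill with the conditional probability, and take the step if the chain survives.

Between marks there is no killing. After subtracting the known drift $\mathsf v$ and the starting point, the chain there has the form (1), and we sample its endpoint by a recursive call to Algorithm 1. The expected number of marks is at most $2D\,\mathbb E\lambda=d+D$. Tail thus makes on average at most $d+D$ queries and $1+d+D$ recursive calls.

**Correctness and cost.** Outside $\mathcal B$ we have
$$\log\Psi\ge4(d+D)-\tfrac d2\log3-\tfrac D2\ge\log(1/\beta),$$
so the acceptance probability in Algorithm 1 is at most $1$.

Suppose first that recursive calls receive exact answers. With $Z=1+e^{-S}+\beta$, one trial returns a point according to the measure $\pi|_{\mathcal B}/Z+\pi|_{\mathcal B^c}/Z=\pi/Z$. The output therefore has law $\pi$, and the expected number of trials is $Z$. By Wald's identity, the algorithm makes on average at most $2N_0+1$ direct queries and at most $\beta(1+d+D)=1/8$ recursive calls.

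Now let the algorithm answer its own calls. Let $\zeta\le1$ be the supremum of its total variation error over all instances with horizon at most $D$, counting non-termination as a separate outcome. Coupling each call with an exact answer gives $\zeta\le\zeta/8$, so $\zeta=0$.

The calls thus behave as exact ones, and the expected number of calls at depth $j$ is at most $8^{-j}$. Since $N_0$ increases with the horizon, the total expected cost is at most $\frac87(2N_0+1)$. ∎

## Appendix C. Upper Bounds

**Approximate sampling.** Let $E$ consist of $\mathbb R^d$, a point $\dagger$, and a second copy $\{\bar y\}$ of $\mathbb R^d$. Let $\mathcal F$ consist of the bounded measurable $f$ with $f(\bar y)=2f(\dagger)-f(y)$. Put $\eta'=\eta/2$, $\nu=\eta'\mathbf 1_\dagger$ and $S=\log(2/\eta')$.

On $\mathcal F$, the functional $2\cdot\mathbf 1_\dagger-\varphi_t(\cdot-x)$ coincides with the Gaussian law $\varphi_t(\cdot-x)$ placed on the second copy. So (2) holds.

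Proposition 4 now gives, at cost $O(1+\sqrt{D\log(1/\eta)}+DL^2)$, an outcome $\mathsf Y$ with
$$(1+\eta')\,\mathbb Ef(\mathsf Y)=\pi(f)+\eta'f(\dagger)\qquad\text{for all }f\in\mathcal F .$$
Return $\mathsf Y$ if it lies in the first copy, and return $0$ otherwise.

Taking $f=0$ on the first copy and $f(\dagger)=1$ shows that the second case has probability at most $\eta'$. Next, take $f$ to be the indicator of a set $V$ on the first copy, with $f(\dagger)=1/2$. Then $0\le f\le1$ and $|\mathbb Ef(\mathsf Y)-\pi(V)|\le\eta'/2$. The total variation error is thus at most $3\eta'/2\le\eta$.

**The upper bound in Theorem 1.** Plain sampling costs $K$. If $D\le d$, then $L=\ell$, and we use the cheaper of Algorithm 1 and the sampler above.

If $D>d$ and $\delta\ge1$, then $K\le D$, so plain sampling suffices. If $D>d$ and $\delta<1$, cut the chain into at most $2D/d$ blocks, each of horizon at most $2d$. Run Algorithm 1 on each block in turn, at cost $O(d\ell^2)$ per block. ∎

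**Proof of Corollary 2.** On one block, let $\sigma_*$ and $\epsilon_*$ be the minima of $\tilde\sigma_k$ and $\epsilon_k$. Split the noise of step $k$ into independent parts of variances $\sigma_*^2$ and $\tilde\sigma_k^2-\sigma_*^2$.

Draw the second parts in advance, and subtract their partial sums from the state. Conditionally on them, the chain has a uniform schedule with mismatch at most $4\epsilon_*$. Its horizon is at most $16\sum\epsilon_k^2$, where the sum runs over the block. Apply the exact sampler to each block, and add the costs using the Cauchy–Schwarz inequality. ∎

## Appendix D. Lower Bounds

All drifts in this appendix are constant in $x$. Let $\mathsf N$ be the number of queries made by a sampler with error $\eta\le e^{-5}$.

**The term $D$.** Let $D'=\min\{K,D\}$, and suppose that $D'\ge64$. Take $b_k=\sqrt{D'/D}\,\mathsf s_ke_1$, where the $\mathsf s_k$ are independent signs. Their mean is $\mu$ under one hypothesis and $-\mu$ under the other, with $\mu=4/\sqrt{D'}\le1/2$.

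The first coordinate of $\mathsf X_K/\sqrt D$ has mean $\pm4$ and variance at most $1+D'/K\le2$. By Chebyshev's inequality, the sign of the first coordinate of the output identifies the hypothesis with error at most $1/8+\eta\le1/4$. By Pinsker's inequality, the two laws of the transcript then have relative entropy at least $1/2$.

Each query reveals at most one new sign. By the chain rule, this relative entropy is at most
$$\mathbb E\mathsf N\cdot\mu\log\frac{1+\mu}{1-\mu}\le3\mu^2\,\mathbb E\mathsf N .$$
Hence $\mathbb E\mathsf N\ge D'/96$.

**The term $\sqrt{sD}$.** Let $s'=\min\{d,\frac15\log(1/\eta)\}\ge1$, and suppose that $\sqrt{s'D}\ge14$. Put
$$m=\lceil14K/\sqrt{s'D}\rceil\le K,\qquad \rho=\sqrt{s'/(3d)} .$$
Draw a uniform unit vector $\mathsf u$ and an independent uniform set $\mathsf I$ of $m$ steps. Consider the drift that equals $\mathsf u$ on $\mathsf I$ and zero elsewhere. Under this drift, $\mathsf X_K/\sqrt D\sim\mathcal N(\mu\mathsf u,\mathrm{Id})$ with $\mu=m\sqrt D/K\ge14/\sqrt{s'}$.

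Let $V_u=\{y:\langle y,u\rangle\le-\rho\|y\|\}$, and let $p_0$ be the standard Gaussian measure of this cone. By rotation invariance, every fixed $y$ lies in $V_{\mathsf u}$ with probability at least $p_0$.

For a standard Gaussian $\mathsf Z$, the cone $V_{e_1}$ contains the event $\{\mathsf Z_1\le-\sqrt{s'},\ \sum_{i\ge2}\mathsf Z_i^2\le2d\}$. Therefore
$$p_0\ge\tfrac12\Phi(-\sqrt{s'})\ge e^{-3s'}\ge4\eta .$$

The norm of $\mathsf Z$ is independent of its direction, and $\|\mathsf Z\|\ge d^{-1/2}\sum_i|\mathsf Z_i|$. By Jensen's inequality,
$$\begin{aligned}
\Pr[\mathsf X_K\in V_{\mathsf u}]&=\mathbb E\big[e^{\mu\langle\mathsf Z,\mathsf u\rangle-\mu^2/2};\,\mathsf Z\in V_{\mathsf u}\big]\le p_0\,\mathbb Ee^{-\mu\rho\|\mathsf Z\|}\\
&\le p_0\,\mathbb Ee^{-\mu\rho\sqrt d\,|\mathsf Z_1|}\le\frac{p_0}{\mu\rho\sqrt d}\le\frac{p_0}8 .
\end{aligned}$$

Now run the sampler on the zero drift, and let $\mathsf N$ refer to this run. The run is independent of $(\mathsf I,\mathsf u)$. If it queries no step in $\mathsf I$, it is also the run on the perturbed drift. Hence
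$$p_0\Big(1-\frac mK\,\mathbb E\mathsf N\Big)\le\frac{p_0}8+\eta\le\frac{3p_0}8 .$$
This gives $\mathbb E\mathsf N\ge K/(2m)\ge\frac1{56}\min\{K,\sqrt{s'D}\}$.

When $D'<64$ or $\sqrt{s'D}<14$, the corresponding bound holds trivially for $1+\mathcal Q$. Since $s'\ge s/5$, the two bounds together prove the lower bound in Theorem 1. ∎

## Appendix E. Continuous Time

We prove Theorem 3. After rescaling, $\|b\|\le1$ and the horizon is $D$.

The drifts of Appendix D can be read as piecewise constant functions of time. For them, the equation and the chain have the same endpoint law. Letting $K\to\infty$ gives the lower bound.

For the upper bound, index $b$ and $H$ by the remaining time, so that $H_\tau(x)(f)=\mathbb E[f(\mathsf X_D)\mid\mathsf X_{D-\tau}=x]+\nu(f)$. We use the standard mild formulation for a bounded Borel drift and a bounded Borel $f$. It states that $H_\tau(\cdot)(f)$ is $C^1$ for $\tau>0$, that its gradient is bounded by $C_{d,D}\|f\|_\infty\tau^{-1/2}$, and that
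$$H_\tau=P_\theta H_{\tau-\theta}+\int_0^\theta P_t\langle b_{\tau-t},\nabla H_{\tau-t}\rangle\,\mathrm dt,\qquad0<\theta\le\tau. \tag{11}$$
Put $\Lambda^\pm_\tau=H_\tau\pm\langle b_\tau,\nabla H_\tau\rangle/G(\tau)$ and $I(t)=\int_{\tau-t}^\tau G$. With an integrating factor, (11) becomes
$$\pm\big(H_\tau-e^{\mp I(\theta)}P_\theta H_{\tau-\theta}\big)=\int_0^\theta G(\tau-t)\,e^{\mp I(t)}\,P_t\Lambda^\pm_{\tau-t}\,\mathrm dt. \tag{12}$$

**The inequalities.** Fix $\tau$. In this paragraph, read $\Lambda_1\preceq\Lambda_2$ as saying that $\Lambda_2-\Lambda_1$ is a known nonnegative mixture of point masses on $E$ and of functionals $\Lambda^\pm_{\tau'}(w)$ with $\tau'<\tau$. We replace $U_n$ by $H_\tau$ throughout Appendix A.

- Equation (12) gives $H_{\tau'}\succeq0$ for all $\tau'\le\tau$. It also gives (6) for every real $\theta\le\tau$, with $I(\theta)$ in place of $\lambda_m$. Thus (7) holds.
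- Lemmas 6 and 7 hold with the same proofs, taking $\theta=\theta_*$.
- In A.4, take $\theta=G'^{-2}$ and use (11) in place of (8). The inequality $\pm\langle b_{\tau'},\nabla H_{\tau'}\rangle\preceq G(\tau')H_{\tau'}$ holds by definition and replaces (9). Divide (10) by $\|z\|$ and let $\|z\|\to0$, which is valid for every $t>0$.

The computation of A.4 then gives, for all $\|v\|\le1$,
$$\langle v,\nabla H_\tau(x)\rangle\preceq2e^2\,(2G'+1600)\,H_\tau(x)\preceq\tfrac12G(\tau)H_\tau(x). \tag{13}$$

**The sampler.** To sample $\Lambda_\tau^\pm(x)$, query $b_\tau(x)$ and write
$$\Lambda^\pm_\tau(x)=\tfrac12H_\tau(x)+\tfrac12\Big[H_\tau(x)\pm\frac{2\langle b_\tau(x),\nabla H_\tau(x)\rangle}{G(\tau)}\Big].$$
By (12) and (13), both terms are now known nonnegative mixtures. Choose one with a fair coin, and draw a component of it. Stop if the component is a point mass, and otherwise continue with the new $\Lambda^\pm_{\tau'}(w)$.

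Measure elapsed time by the clock $\int G$, whose total length is $4G_0D$. The clock never runs backward. Whenever the coin selects $H_\tau(x)$, we use (12) with the upper sign and $\theta=\tau$. This advances the clock by an independent standard exponential variable, and it stops the sampler if the clock runs out. The expected number of such selections is at most $1+4G_0D$, so the expected number of queries is at most $2+8G_0D$.

The value of the current functional at $f$, divided by its mass, is a martingale. It is bounded, because $G(\tau)\ge G_0\sqrt{D/\tau}$. The output therefore has the required law. Starting from (12) with $\theta=\tau=D$ proves Proposition 4 in continuous time.

Appendices B and C now apply, with two changes. In Tail, the process with drift $b+\mathsf v$ is killed at rate $\lambda-\langle\mathsf v,b\rangle$, and the marks form a Poisson process of rate $2\lambda$. Girsanov's theorem gives the same surviving law $\Psi\pi$. For $D>d$, the horizon is cut directly into $\lceil D/d\rceil$ blocks of length at most $d$. ∎
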